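# Replacing continuous linking variables by binary ones in nonlinear mixed-integer bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Most algorithms for mixed-integer bilevel programs require the upper-level variables that enter the lower-level program (the linking variables) to be integer, or impose a Slater-type assumption as in Mitsos (J Glob Optim 47:557–582, 2010). For two classes of bounded optimistic programs, it is shown that binary linking variables can be obtained by reformulation.

In the first class the lower-level program has rational polynomial data of bounded degree. It becomes a possibly nonconvex quadratic program once its integer variables and a bounded number of continuous variables are fixed, and the matrices of this quadratic program depend only on the lower-level integer variables. Here the reformulation takes polynomial time, contains one strict inequality and preserves the feasible set exactly, whatever the upper-level functions are.

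The second class consists of all programs with rational polynomial data. For degree $D$ and $n$ continuous variables, of which $d$ are linking, the reformulation takes time $2^{O(\sqrt{dn\log D})}$ times a polynomial. It yields $\varepsilon$-optimal points that satisfy all inequality constraints exactly, without any Slater point or constraint qualification. Expansion in binary digits can require $2^{\Omega(n)}$ variables already for $d=1$. The main tool is an isolation theorem for finite sets of real numbers. A lower bound shows that this tool cannot be improved to give polynomial size.

**Keywords** Bilevel program · Mixed-integer · Nonconvex · Linking variables · Reformulation · Real algebraic geometry

## 1 Introduction

This article concerns optimistic mixed-integer bilevel programs

$$
\begin{aligned}
f^{*}=\inf_{z^u\in Z^u,\;z^l}\quad& f^u(z^u,z^l)\\
\text{s.t.}\quad& g^u(z^u,z^l)\le 0,\\
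& z^l\in\arg\min\{f^l(z^u,z^m):\ g^l(z^u,z^m)\le0,\ z^m\in Z^l\}.
\end{aligned}\tag{1}
$$

Both $z^u=(x^u,y^u)$ and $z^l=(x^l,y^l)$ have a continuous and an integer part. No convexity is assumed.

The treatment of (1) depends strongly on the type of the linking variables. If they are integer and bounded, there are only finitely many different lower-level programs. If they are continuous, the lower-level optimal value can jump and the infimum need not be attained [15,19]. General-purpose methods for discrete lower-level programs therefore usually assume integer linking variables [9,14,16].

The algorithm of Mitsos [18] allows nonconvex functions and both variable types. When continuous upper-level variables are present, it requires nearly optimal Slater points of the lower-level program. This excludes equality constraints that involve linking variables, and the extension in [8] admits them under a uniqueness assumption.

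It is noted in [18] that binary upper-level variables can be simulated by continuous ones. The present article studies the converse: can continuous linking variables be simulated by few binary ones? Expansion in binary digits does not achieve this. Optimal points can be irrational, and doubly exponentially small errors can change the lower-level solution completely [4]. Example 5.2 needs exponentially many digits even for the tolerance $1/4$.

Two results are proved for programs with bounded variables.

1. **Exact reformulation in polynomial time (Theorem 1).** It applies to the structured lower-level programs of Assumption 2. These include mixed-integer linear and nonconvex quadratic programs with constant matrices. They also include polynomial programs of bounded degree with a bounded number of continuous variables and any number of integer variables. The number of linking variables and the upper-level functions are unrestricted. The reformulation contains one strict inequality, which cannot be avoided.
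2. **Reformulation of arbitrary polynomial programs (Theorem 3).** It yields $\varepsilon$-optimal points in the sense of [18], without the Slater-type assumption. For fixed degree and a fixed number of continuous linking variables, its size is $2^{O(\sqrt n)}$ times a polynomial, where $n$ counts only the continuous variables.

Polynomial size is not obtained in the second case. Both results are structural: they use very large or very small numbers and are not proposed as floating-point methods.

For linear data, Köppe et al. [15] handle continuous linking variables by parametric integer programming, and Basu et al. [2] characterize the feasible sets up to closure. Hardness results are given in [5,21]. Polynomial bilevel programs can be written as existential–universal sentences over the reals. Such sentences can be decided in time exponential in the number of variables [3], and a recent preprint places them in the counting hierarchy [20]. To my knowledge, neither reformulation above has appeared before.

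The first result builds on the decomposition of Frank and Tardos [11]. It is close in spirit to the transfer theorems of Fournier and Koiran [10] for linear computations over the reals. The second result rests on a new isolation theorem (Theorem 2). Unlike isolation by hashing [22], it must reach a prescribed element, and it can read only a few leading digits of any number.

Section 2 gives definitions and assumptions. The exact reformulation is derived in Sect. 3 and the isolation theorem in Sect. 4. Section 5 treats general polynomial programs and gives two examples. Section 6 concludes.

## 2 Definitions and assumptions

**Definition 1** (*Linking variables*) An upper-level variable is linking if it occurs in the objective function or the constraints of the lower-level program. The continuous linking variables of (1) form a subvector $x\in\mathbb R^d$ of $x^u$.

**Definition 2** (*Optimal value function*) The optimal value of the lower-level program is denoted $f^{l,*}(z^u)$. It is $+\infty$ if that program is infeasible.

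**Definition 3** (*$\varepsilon$-optimal point*) A point $(z^u,z^l)\in Z^u\times Z^l$ is $\varepsilon$-feasible if $g^u\le0$, $g^l\le0$ and $f^l(z^u,z^l)\le f^{l,*}(z^u)+\varepsilon$. It is $\varepsilon$-optimal if also $f^u(z^u,z^l)\le f^*+\varepsilon$.

**Definition 4** (*Short numbers*) A short number of length $P$ is a number $\mu2^{-e}$ with integers $|\mu|\le2^P$ and $0\le e\le2^P$.

Such a number can be generated from $O(P)$ binary variables by $O(P)$ polynomial equations of bounded degree in bounded variables. Indeed, put $t_0=1/2$ and $t_{i+1}=t_i^2$. If $e_i$ are the binary digits of $e$, then $2^{-e}=\prod_i(1-e_i+e_it_i)$, and the partial products can be introduced as variables.

### 2.1 Assumptions

The input length is denoted $L$, with exponents counted in unary. The first assumption is made throughout. Bounded variables can be brought to this form by scaling and binary expansion.

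**Assumption 1** (*Host sets*) Continuous variables range over $[0,1]$ and integer variables over $\{0,1\}$.

The next assumption is used only in Sect. 3.

**Assumption 2** (*Structured lower-level program*) The lower-level program depends on $z^u$ through a vector $p=p(z^u)$ with components in $[-1,1]$. With $z^l=(x',x'',y)$, where $y$ is the integer part,

$$
\begin{aligned}
f^l&=\tfrac12x''^{\mathsf T}Q(y)x''+c(p,x',y)^{\mathsf T}x''+c_0(p,x',y),\\
g^l&=A(y)x''-b(p,x',y).
\end{aligned}
$$

The entries of $Q,A,b,c,c_0$ are polynomials with rational coefficients, and $Q$ is symmetric. The dimension of $x'$ and the degree in $(p,x')$ are bounded by a constant.

Under Assumption 2 the functions $p$, $f^u$ and $g^u$ are arbitrary and are treated as symbols. The last assumption is used only in Sect. 5.

**Assumption 3** (*Polynomial data*) All functions in (1) are polynomials with rational coefficients, of degree at most $D\ge2$ in the continuous variables. There are $n$ continuous variables in total, and $d\ge1$.

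## 3 Exact reformulation

The upper level will choose $z^l$ itself and send the lower level an integer vector from which the optimality of $z^l$ can be decided. The first lemma identifies the information needed. The bounds on $x''$ are included among the rows of $A$.

**Lemma 1** (Sign test) *Under Assumptions 1 and 2 there is a polynomial-time procedure with the following properties. Given a binary vector $y$ and a set $I$ of rows of $A$, it lists integer polynomials of bounded degree in $(p,t)$, and then accepts or rejects according to their signs alone. If the signs are taken at $(p(z^u),t)$, some pair $(y,I)$ is accepted if and only if $f^{l,*}(z^u)<t$.*

*Proof* First $x''$ is eliminated as in [23]. Fix $(p,x',y)$ such that the polytope $Ax''\le b$ is nonempty. Choose a minimizer of $f^l$ that lies on a face of least possible dimension. Let $I$ be a maximal linearly independent set of rows active at this point.

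The gradient of $f^l$ is orthogonal to $\ker A_I$, and $Q$ is positive semidefinite on $\ker A_I$. It is even positive definite there. Otherwise $f^l$ would be constant on a line through the minimizer, and this line would meet a smaller face. Hence

$$
\begin{pmatrix}Q&A_I^{\mathsf T}\\A_I&0\end{pmatrix}
\begin{pmatrix}x''\\ \mu\end{pmatrix}
=\begin{pmatrix}-c\\ b_I\end{pmatrix}\tag{2}
$$

has a nonsingular matrix and determines the minimizer.

The matrix in (2) depends only on $(y,I)$. The procedure rejects if it is singular. Otherwise it computes the solution $x''_{y,I}(p,x')$, which is a polynomial of bounded degree. It follows that $f^{l,*}<t$ if and only if, for some such $(y,I)$, the system

$$
0\le x'\le1,\qquad Ax''_{y,I}\le b,\qquad f^l(p,x',x''_{y,I},y)<t\tag{3}
$$

has a solution $x'$.

Next $x'\in\mathbb R^k$ is eliminated. The sign table of a family of univariate polynomials lists, in order, their sign vectors at their roots and on the intervals determined by these roots. By the Tarski–Seidenberg theorem, the table of two polynomials of bounded degree is determined by the signs of finitely many fixed integer polynomials in their coefficients. The tables of all pairs give the order of all roots, and hence the table of the whole family.

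Let $\mathcal F_k$ be the family in (3). Apply these fixed polynomials to the coefficients, with respect to $x'_i$, of all pairs in $\mathcal F_i$, and call the result $\mathcal F_{i-1}$. Since $k$ is bounded, all these families have bounded degree and are computed in polynomial time.

The signs of $\mathcal F_0$ at $(p,t)$ give the table of $\mathcal F_1$ in $x'_1$. Each sign vector of that table gives a table of $\mathcal F_2$, and so on. After $k$ steps all attainable sign vectors of $\mathcal F_k$ are known, which decides (3). The procedure lists $\mathcal F_0$ with denominators cleared. □

The signs in Lemma 1 are signs of integer linear forms in a vector of monomials. The next lemma expresses the decomposition of Frank and Tardos [11] as a system of constraints that preserves all such signs.

**Lemma 2** (Integer surrogate) *Let $q,H,U$ be positive integers and $K=(2H)^q$. For $u\in\mathbb R^q$ with $\|u\|_\infty\le U$, consider*

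$$
\begin{gathered}
u=\sum_{i=1}^q\lambda_iv_i,\qquad w=\sum_{i=1}^q(2HK)^{q-i}v_i,\qquad 0<\lambda_0\le1,\\
\Big\|\sum_{j>i}\lambda_jv_j\Big\|_\infty\le\frac{\lambda_i}{2H},\qquad
\lambda_0\le\lambda_i\le U,\qquad v_i\in\mathbb Z^q\cap[-K,K]^q\qquad(i=1,\dots,q).
\end{gathered}\tag{4}
$$

*This system has a solution. Every solution satisfies $\operatorname{sign}(h^{\mathsf T}w)=\operatorname{sign}(h^{\mathsf T}u)$ for all $h\in\mathbb Z^q$ with $\|h\|_1\le H$.*

*Proof* Start with the residual $r=u$. If $r\ne0$, Dirichlet's approximation theorem gives an integer $1\le j\le K$ and $v\in\mathbb Z^q$ with

$$\big\|jr/\|r\|_\infty-v\big\|_\infty\le1/(2H).$$

Then $\|v\|_\infty\le K$. Put $\lambda=\|r\|_\infty/j$ and replace $r$ by $r-\lambda v$. The new residual has norm at most $\lambda/(2H)$. It vanishes in every coordinate where the old one was zero or had maximal absolute value. Thus the residual is zero after at most $q$ steps. Taking $v_i=0$ and $\lambda_i=1$ for the remaining indices, and $\lambda_0$ small, solves (4).

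Now consider any solution. If $h^{\mathsf T}v_i=0$ for all $i$, both signs are zero. Otherwise let $i$ be the first index with $|h^{\mathsf T}v_i|\ge1$. In absolute value, the later terms contribute at most $\lambda_i/2$ to $h^{\mathsf T}u$, and at most

$$HK\sum_{j>i}(2HK)^{q-j}<(2HK)^{q-i}$$

to $h^{\mathsf T}w$. Both numbers therefore have the sign of $h^{\mathsf T}v_i$. □

**Theorem 1** (Exact reformulation) *Under Assumptions 1 and 2, a bilevel program with the following properties can be constructed in time polynomial in $L$.*

1. *All linking variables are binary, and the lower-level program is a 0–1 linear program.*
2. *The objective function is $f^u$. The upper-level constraints are $g^u\le0$, $g^l\le0$, equations defining monomials in $(p,f^l)$, and linear constraints, one of which is strict.*
3. *The projection of its feasible set onto $(z^u,z^l)$ is the feasible set of* (1).

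*Proof* Let $u$ be the vector of all monomials in $(p,t)$ up to the degree bound of Lemma 1. Its dimension is polynomial in $L$. Choose $H$ to bound the $\ell_1$-norms of the coefficient vectors of all polynomials listed in that lemma. Choose $U$ to bound $\|u\|_\infty$ when $t$ is a value of $f^l$. Both can be taken to be $2^{L^{O(1)}}$.

The new upper level chooses $(z^u,z^l)$ with $g^u\le0$ and $g^l\le0$. It evaluates $u$ at $p=p(z^u)$ and $t=f^l(z^u,z^l)$, and it chooses a solution of (4). The vectors $v_i$ and $w$ are written in binary. Every product in (4) is then a product of a bounded variable and a binary variable, so it has an exact linear description.

Run the procedure of Lemma 1, with its time bound, using $\operatorname{sign}(h^{\mathsf T}w)$ for the polynomial with coefficient vector $h$. This computation is a Boolean circuit of polynomial size whose inputs are $(y,I)$ and the digits of $w$. Describe its gates by linear inequalities in binary variables. The new lower-level program chooses $(y,I)$ and the gate values so as to maximize the output $o$. Its only linking variables are the digits of $w$. Finally, add the upper-level constraint $o=0$.

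By Lemma 2 the circuit always receives the true signs. By Lemma 1 its maximal output is zero if and only if $f^l(z^u,z^l)\le f^{l,*}(z^u)$. Since (4) is solvable for every $(z^u,z^l)$, the third property follows. □

For linear data the strict inequality can be removed by passing to the closure.

**Corollary 1** *Let Assumption 1 hold and let all functions in* (1) *be affine with rational coefficients. In polynomial time one can construct a mixed-integer linear bilevel program, with binary linking variables and no strict inequality, whose feasible set projects onto the closure of the feasible set of* (1). *Its optimal value is $f^*$.*

*Proof* Take $p=z^u$ and no variables $x'$. The conditions (3) are affine in $(p,t)$, so $u=(1,p,t)$ suffices and all constraints in Theorem 1 are linear.

Fix all binary variables. The continuous variables then range over $\Pi\cap\{\lambda_0>0\}$, where $\Pi$ is the polytope obtained by allowing $\lambda_0=0$. If this set is nonempty, its closure is $\Pi$. In that case $\Pi$ has a vertex with $\lambda_0>0$, and Cramer's rule gives $\lambda_0\ge\eta$ at this vertex for a uniform, computable $\eta=2^{-L^{O(1)}}$.

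Use two copies of the continuous variables with common binary variables. Require $\lambda_0\ge\eta$ in the first copy and $\lambda_0\ge0$ in the second, and take the solution and the objective value from the second. The second copy then ranges over the required closure. □

Theorem 1 also has a consequence for complexity. If $p$, $f^u$ and $g^u$ are rational polynomials, feasibility of (1) under Assumptions 1 and 2 belongs to $\mathsf{NP}^{\exists\mathbb R}$. One guesses $w$, checks the upper-level constraints by one query to the existential theory of the reals, and checks the circuit by one satisfiability query. No alternation of real quantifiers is needed.

## 4 Isolation procedure

Lemma 1 is not available for general polynomial lower-level programs. In Sect. 5 the upper level will instead point to one element of a finite set of critical values. This set is described by a small system of equations, but its elements can agree in exponentially many digits.

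Throughout this section, $C\subset\mathbb R$ has at most $N\ge2$ elements, and the distances between distinct elements lie in $[2^{-T},1]$ for an integer $T\ge1$.

**Definition 5** (*Difference system*) A difference system on $k$ points has unknowns $\zeta_1,\dots,\zeta_k\in C$, not necessarily distinct, and constraints $\zeta_i-\zeta_j\in W_{ij}$ with closed intervals $W_{ij}$. It isolates $c\in C$ if it is solvable and every solution has $\zeta_1=c$.

A grid interval is an interval $[\mu2^{-e},(\mu+1)2^{-e}]$ with integers $\mu$ and $e$. The first lemma shows that it is cheap to isolate some element of a given subset.

**Lemma 3** (Halving) *Let $E\subset C$ and $|E|\ge2$. There is a grid interval $W$, whose endpoints are short numbers of length $O(\log(NT))$, such that*

$$E'=\{s\in E:(s+W)\cap C\ne\emptyset\}$$

*satisfies $1\le|E'|\le|E|/2$.*

*Proof* Let $\Delta$ be the diameter of $E$. After a reflection if necessary, the set $E^+=\{s\in E:s\ge s_0+\Delta/2\}$, where $s_0=\min E$, contains at least half of $E$. Fix a grid width $2^{-e}\in(\Delta/8,\Delta/4]$.

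Start with $\zeta_0=s_0$. Given $\zeta_i\in C$, let $W$ be a grid interval containing $\zeta_i-s_0$. Then $s_0\in E'$. If $E'$ misses $E^+$, stop.

Otherwise there are $s\in E^+$ and $\zeta_{i+1}\in C$ with $\zeta_{i+1}-s\in W$. This gives

$$\Delta/4\le\zeta_{i+1}-\zeta_i\le5\Delta/4.$$

The sequence is strictly increasing in $C$, so it stops at some $i<N$. The final interval has $|\mu|\le10N+1$ and $0\le e\le T+3$. □

Repeated application reduces any nonempty $E$ to a single element, using at most $\lceil\log_2N\rceil$ additional unknowns. However, the surviving element cannot be prescribed. The following sets are used to steer it.

A scale is a number $\sigma=\pm2^{-e}$ with $e\in\mathbb Z$. Let $J_\sigma$ be the closed interval between $\sigma$ and $2\sigma$. For $X\subset C$ put

$$X_\sigma=\{\zeta\in X:(\zeta+J_\sigma)\cap X\ne\emptyset\}.$$

A sequence of scales $s=(\sigma_1,\dots,\sigma_i)$ is admissible if $|\sigma_{t+1}|\ge8|\sigma_t|$ for all $t<i$. Define $C_\emptyset=C$ and $C_{(s,\sigma)}=(C_s)_\sigma$. Membership in $C_s$ is expressed by a difference system on a tree with $2^i$ vertices, since each new scale joins the roots of two copies of the preceding tree.

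**Lemma 4** (Few sequences occur) *At most $6^iN$ admissible sequences $s$ of length $i$ have $C_s\ne\emptyset$.*

*Proof* Let $\nu_\rho(X)$ be the largest number of points of $X$ with mutual distances greater than $\rho$. It is first shown that, for $\rho=|\sigma|$,

$$\nu_{4\rho}(X_\sigma)\le\nu_{\rho/2}(X)-\nu_{4\rho}(X).\tag{5}$$

Let $S\subset X$ and $S'\subset X_\sigma$ attain $\nu_{4\rho}(X)$ and $\nu_{4\rho}(X_\sigma)$. Pair each $\zeta\in S'$ with a point of $X\cap(\zeta+J_\sigma)$. The two points of a pair are at distance between $\rho$ and $2\rho$, and points of different pairs are more than $2\rho$ apart.

At most one point of $S$ lies within distance $\rho/2$ of a given pair. Delete these points from $S$ and add all the pairs. The result has at least $|S|+|S'|$ points with mutual distances greater than $\rho/2$, which proves (5).

Give the empty sequence the weight $N$. Give a sequence $s$ with last scale $\pm\rho_0$ the weight $\nu_{4\rho_0}(C_s)$. Sum (5) with $X=C_s$ over both signs and all powers of two $\rho\ge8\rho_0$, or over all powers of two if $s$ is empty. Each difference in (5) spans three doublings, so the sum telescopes to at most six times the weight of $s$.

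The total weight of the admissible sequences of length $i$ is therefore at most $6^iN$. Every sequence with $C_s\ne\emptyset$ has weight at least one. □

**Theorem 2** (Isolation) *For every $N\ge2$ there is a rooted tree with $2^{O(\sqrt{\log N})}$ vertices, computable in time polynomial in its size, with the following property. For every set $C$ as above, every $c\in C$ is isolated at the root by a difference system on the edges of this tree. The interval endpoints are short numbers of length $O(\log(NT))$.*

The proof moves greedily towards $c$ through elements that are already isolated. If this took many steps, too many sequences of scales would occur.

*Proof* Put $j=\lceil\sqrt{\log_2N}\rceil$. By Lemma 3, some element $c_1\in C$ can be isolated.

Suppose that $c_i\ne c$ has been isolated, and let $\rho_i=|c_i-c|$. Choose a grid interval $U_i$ that contains $c-c_i$ and has width in $(\rho_i/32,\rho_i/16]$. For every admissible sequence $s$ of length less than $j$ with $c\in C_s$, the set

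$$C_s\cap(c_i+U_i)$$

is nonempty. By Lemma 3, one of its elements, say $c(i,s)$, can be isolated by adding at most $2^{j-1}+\lceil\log_2N\rceil$ unknowns to the system for $c_i$. Among these elements let $c_{i+1}$ be closest to $c$. Then, for all such $s$,

$$\rho_{i+1}\le|c(i,s)-c|\le\rho_i/16.\tag{6}$$

Let $R=6j2^j+1$, and suppose that $c_1,\dots,c_{R+1}$ all differ from $c$. Choose any indices $R\ge i_1>\dots>i_j\ge1$. Starting from the empty sequence $s_0$, define $s_t=(s_{t-1},\sigma_t)$, where $\sigma_t$ is a scale with

$$c(i_t,s_{t-1})-c\in J_{\sigma_t}.$$

Both $c$ and $c(i_t,s_{t-1})$ belong to $C_{s_{t-1}}$, so $c\in C_{s_t}$. By (6),

$$|\sigma_t|\in[\rho_{i_t+1}/2,\ \rho_{i_t}/16].\tag{7}$$

For $t>1$ this gives $|\sigma_t|\ge\rho_{i_{t-1}}/2\ge8|\sigma_{t-1}|$. Hence $s_t$ is admissible and the recursion is well defined.

The intervals in (7) are disjoint for different indices, so different index sets give different sequences $s_j$. Their number is

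$$\binom Rj\ge(R/j)^j>6^j2^{j^2}\ge6^jN,$$

which contradicts Lemma 4. Thus $c$ is isolated after at most $R+1$ stages.

Unused unknowns and stages can be filled in with the interval $[0,0]$. Every stage then consists of the same tree on $2^{j-1}$ vertices, with $\lceil\log_2N\rceil$ extra leaves at its root. The roots of the stages form a path, and the root of the last stage is $\zeta_1$. This tree depends only on $N$ and has $2^{O(j)}$ vertices. All scales used have absolute value in $[2^{-T-1},1]$, so the endpoints have the stated length. □

The counting argument is related to order shattering [1], and (5) is in the spirit of well-separated pair decompositions [6].

### 4.1 A limit of the procedure

No bound polynomial in $\log N$ is possible in Theorem 2, even if the constraints need not form a tree. The construction uses the recentering idea behind the succinct tree codes of [13].

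**Proposition 1** *For all positive integers $J$ and $P$ there is a set $C$, with $N=2^{O(J^3)}$ and $T=O(2^J(J+P))$, that has an element not isolated by any difference system on fewer than $2^J$ points whose endpoints are short numbers of length $P$.*

*Proof* Number the $2^J-1$ vertices of a complete binary tree in preorder, and call them positions. A block of height $h$ is the interval of positions in a full subtree with $2^h-1$ vertices. The positions after any position $\ell$ split into at most $J$ maximal blocks.

Let $\mathcal C_\ell$ be the set of integer vectors $b$, indexed by the positions, such that:

- $b$ vanishes before $\ell$, and $b_\ell=1$;
- on each maximal block after $\ell$, of height $h$, it has at most $J$ nonzero entries, each of absolute value at most $2^h$.

The set $\mathcal C=\{0\}\cup\bigcup_\ell\mathcal C_\ell$ has $2^{O(J^3)}$ elements. Let $C$ be its image under $b\mapsto\sqrt2\sum_ib_i2^{-Ki}$, where $K$ is a sufficiently large constant multiple of $J+P$.

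If two vectors first differ at position $i$, by the integer $\delta$, their images differ by

$$\sqrt2\,\delta\,2^{-Ki}\big(1+O(2^{J-K})\big).$$

A rational number with denominator $q$ is at distance at least $1/(4q^2)$ from $\sqrt2$. Since $|\delta|\le2^{J+1}$, the comparison of this difference with any short number of length $P$ depends only on $(i,\delta)$.

Let $S\subset\mathcal C$ contain $0$ and have fewer than $2^J$ elements. It suffices to find a map $b\mapsto\tilde b$ from $S$ to $\mathcal C$ that moves $0$ and for which $\tilde b_i-b_i$ depends only on the entries of $b$ before $i$. Such a map preserves $(i,\delta)$ for every pair. It therefore turns a solution with $\zeta_1=0$ into a solution with $\zeta_1\ne0$.

Choose $\ell$ with $S\cap\mathcal C_\ell=\emptyset$. Leave $b$ unchanged if it has a nonzero entry before $\ell$. For every other $b\in S$, change $b_\ell$ from $0$ to $1$ and treat each maximal block $\beta$ after $\ell$, of height $h$, as follows.

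- If $b$ has a nonzero entry before $\beta$, then $\beta$ is also a maximal block after the first such entry. Keep the entries on $\beta$.
- Otherwise the entries of $b$ on $\beta$ have absolute value at most $2^{h-1}$. For $i\in\beta$, subtract from $b_i$ the most frequent $i$th entry among the vectors of $S$ that agree with $b$ before $i$, with a fixed rule for ties.

In the second case the new entries have absolute value at most $2^h$. At every nonzero new entry, the number of vectors that still agree with $b$ is at least halved, so there are at most $J$ such entries. Hence $\tilde b\in\mathcal C_\ell$, as required. □

## 5 Reformulation of general polynomial programs

In this section Assumptions 1 and 3 hold, $\varepsilon$ is a power of $1/2$, and $L$ includes $\log_2(1/\varepsilon)$. After an affine rescaling of $f^l$ and a corresponding decrease of $\varepsilon$, it may be assumed that $0\le f^l\le1$ on the host sets. The lower-level functions are written with arguments $(x,y^u,z^l)$.

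Consider a system of polynomial equations and weak inequalities in $x\in[0,1]^d$ and further bounded variables, with a binary parameter vector $b$. Let $\Omega(b)$ be the projection of its solution set onto $x$. The reformulation is

$$
\begin{aligned}
\min\quad&f^u(z^u,z^l)\\
\text{s.t.}\quad&g^u(z^u,z^l)\le0,\qquad g^l(x,y^u,z^l)\le0,\qquad x\in\Omega(b),\\
&f^l(x,y^u,z^l)\le f^l(\hat x,y^u,\hat z)+\varepsilon,\\
&(\hat x,\hat z)\in\arg\min\{f^l(\tilde x,y^u,\tilde z):\ \tilde x\in\Omega(b),\ \tilde z\in Z^l,\ g^l(\tilde x,y^u,\tilde z)\le0\}.
\end{aligned}\tag{8}
$$

Here $z^u\in Z^u$, $z^l\in Z^l$ and $b$ are upper-level variables. Each level has its own copy of the variables that describe $\Omega(b)$. The only linking variables are therefore $b$ and $y^u$.

**Lemma 5** (Validity) *The feasible set of* (8) *is compact, and each of its points gives an $\varepsilon$-feasible point $(z^u,z^l)$ of* (1).

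*Proof* For each of the finitely many values of $(b,y^u)$, the lower-level solution set is a fixed compact set. This gives compactness. Since $x\in\Omega(b)$, the lower-level optimal value in (8) is at most $f^{l,*}(z^u)$. This gives $\varepsilon$-feasibility. □

Lemma 5 holds for every $b$. It therefore suffices to design $\Omega$ so that one value of $b$ yields a good solution, and this value need not be computed.

### 5.1 Construction and proof

The proof has three steps. A small ball is first found on which (8) has a good solution, and its center is expressed through $d+1$ max–min values. Each of these values is then shown to be a critical value of an explicit polynomial. Finally, Theorem 2 is used to select the right critical values.

Two standard consequences of quantifier elimination are needed. Consider first-order formulas over the reals with a bounded number of quantifier blocks. Suppose that the numbers of variables and polynomials and the degrees are $L^{O(1)}$, and that the coefficients have bit length $2^{L^{O(1)}}$. By [3, Theorem 14.16], such a formula has a quantifier-free equivalent in which the number of polynomials, their degrees and their bit lengths are $2^{L^{O(1)}}$. Hence:

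- **(Q1)** If such a formula in one free variable holds for all sufficiently small positive values, it holds at some power of $1/2$ that is a short number of length $L^{O(1)}$. This follows from Cauchy's root bound.
- **(Q2)** If such a formula defines a set with empty interior, this set lies in the zero set of a nonzero polynomial of degree $2^{L^{O(1)}}$. One takes the product of the nonzero polynomials in the quantifier-free formula.

These facts are used in succession a bounded number of times, so all exponents $O(1)$ are absolute constants. Binary variables and terms $\max\{0,g\}$ are expressed through auxiliary real variables.

Suppose that (1) is feasible. Let $\theta$ be the multiple of $\varepsilon$ with $f^*<\theta\le f^*+\varepsilon$. Fix the integer parts $(\bar y^u,\bar y^l)$ of a feasible point with $f^u\le\theta$. Two compact subsets of $[0,1]^{d+1}$ are defined as follows.

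- For $\alpha=(x^u,x^l)\in[0,1]^n$, with these integer parts, put $\pi_A(\alpha)=(x,f^l)$. The set $A$ is the image under $\pi_A$ of the points that satisfy $g^u\le0$, $g^l\le0$ and $f^u\le\theta$.
- For $\beta=(x,t,z^m)\in[0,1]^{d+1}\times Z^l$, put $\pi_B(\beta)=(x,t)$. The set $B$ is the image under $\pi_B$ of the points that satisfy $g^l(x,\bar y^u,z^m)\le0$ and $f^l(x,\bar y^u,z^m)+\varepsilon\le t$.

The chosen feasible point gives an element of $A\setminus B$. The task is thus a comparison of two semialgebraic sets, as in the Hausdorff distance problem [12].

Let $p_A(\alpha)$ and $p_B(\beta)$ be the sums of the squared violations $\max\{0,g\}^2$ of the respective inequalities. Both are continuously differentiable in the continuous variables. For $M\ge1$ and $a\in\mathbb R^{d+1}$ define, with the Euclidean norm,

$$
\begin{aligned}
Q_A(\xi,\alpha)&=\|\xi-\pi_A(\alpha)\|^2+Mp_A(\alpha),& q_A(\xi)&=\min_\alpha Q_A(\xi,\alpha),\\
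Q_B(\xi,\beta)&=\|\xi-\pi_B(\beta)\|^2+Mp_B(\beta),& q_B(\xi)&=\min_\beta Q_B(\xi,\beta),
\end{aligned}
$$

and

$$V(a)=\max_{\xi\in[0,1]^{d+1}}\big\{q_B(\xi)-64q_A(\xi)+a^{\mathsf T}\xi\big\}.\tag{9}$$

**Lemma 6** (A good ball) *There are short numbers $1/M$, $h>0$, $r$ and $a_1,\dots,a_{d+1}$, of length $L^{O(1)}$, with the following property. Define $x^c\in[0,1]^d$ by*

$$x^c_i=\frac{V(a+he_i)-V(a)}h,\qquad i=1,\dots,d,\tag{10}$$

*where $e_i$ is the $i$th unit vector. If $\Omega(b)=\{x\in[0,1]^d:\|x-x^c\|\le r\}$ for some $b$, then* (8) *has a feasible point with $f^u\le\theta$.*

*Proof* Write $\delta_A$ and $\delta_B$ for the distances from $A$ and $B$, with $\delta_B=\infty$ if $B$ is empty. By (Q1) there is a short number $\gamma\in(0,1]$ such that $\delta_B^2\ge2\gamma$ at some point of $A$.

By compactness, $q_A$ and $q_B$ increase pointwise to $\delta_A^2$ and $\delta_B^2$ as $M\to\infty$. The convergence of $q_A$ is uniform by Dini's theorem. By (Q1) there is therefore a short number $1/M$ such that

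$$\max_Aq_B\ge\gamma,\qquad q_A\ge\delta_A^2-\gamma/256\quad\text{on }[0,1]^{d+1}.\tag{11}$$

The function $V$ is convex. It is differentiable exactly where the maximizer in (9) is unique, and its gradient is then this maximizer [7]. The exceptional set has empty interior. By (Q2) it lies in the zero set of a nonzero polynomial of degree at most $\Delta=2^{L^{O(1)}}$. Such a polynomial does not vanish on all of any grid $2^{-e}\{0,\dots,\Delta\}^{d+1}$. Hence there is a vector $a\ge0$ of short numbers, with $\|a\|_1\le\gamma/4$, at which $V$ is differentiable.

Put $\xi^*=(x^*,t^*)=\nabla V(a)$. By (Q1) there is a short number $h\in(0,1]$ with $\|x^c-x^*\|\le\gamma/16$. The quotients (10) lie in $[0,1]$ by (9).

Since $q_A$ vanishes on $A$, (11) gives $V(a)\ge\gamma$. Consequently

$$\delta_B(\xi^*)^2\ge q_B(\xi^*)\ge64q_A(\xi^*)+\tfrac34\gamma\ge64\delta_A(\xi^*)^2+\tfrac12\gamma.$$

With $\mu=\max\{\delta_A(\xi^*),\gamma/16\}$, it follows that $\delta_B(\xi^*)\ge8\mu$. Let $r$ be a power of two in $[2\mu,4\mu)$. Then $r$ is short, and $\xi^c=(x^c,t^*)$ satisfies

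$$\delta_A(\xi^c)\le r,\qquad\delta_B(\xi^c)\ge7\mu>\sqrt2\,r.$$

Take $(x,t)\in A$ within distance $r$ of $\xi^c$, together with a corresponding point $(z^u,z^l)$. Then $x\in\Omega(b)$, the constraints $g^u\le0$ and $g^l\le0$ hold, and $f^u\le\theta$. In particular, the lower-level program of (8) is feasible.

For every $\tilde x\in\Omega(b)$, the point $(\tilde x,t)$ is within distance $\sqrt2\,r$ of $\xi^c$, so it does not belong to $B$. Every feasible lower-level objective value in (8) therefore exceeds $t-\varepsilon$. Thus $(z^u,z^l)$ extends to a feasible point of (8). □

To describe the values of $V$ by equations, put

$$G(\xi,\alpha,\beta)=a^{\mathsf T}\xi+Q_B(\xi,\beta)-64Q_A(\xi,\alpha)$$

and

$$
\Phi(\xi,\alpha,\beta_1,\dots,\beta_{d+2},\lambda_1,\dots,\lambda_{d+1})=\sum_{j=1}^{d+2}\lambda_jG(\xi,\alpha,\beta_j),
\qquad\lambda_{d+2}=1-\sum_{j=1}^{d+1}\lambda_j.
$$

A specialization of $\Phi$ is obtained by the following discrete choices:

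- the binary components of the $\beta_j$ are fixed;
- some continuous coordinates of $\xi$, $\alpha$ and the $\beta_j$ are fixed at $0$ or $1$;
- each term $\max\{0,g\}^2$ is replaced by $g^2$ or by $0$.

These choices are described by $L^{O(1)}$ bits. A specialization is a polynomial of degree at most $2D+1$ in at most $\nu=O(dn)$ variables.

**Lemma 7** (Finite set of candidates) *For every $a\in\mathbb R^{d+1}$, some specialization of $\Phi$ has a critical point in the unit cube with value $V(a)$. Every specialization has at most $(4D)^\nu$ real critical values.*

*Proof* Let $\xi^*$ attain (9), and let $\alpha^*$ attain $q_A(\xi^*)$. Then $\xi^*$ maximizes $\min_\beta G(\cdot,\alpha^*,\beta)$ over the unit cube, with value $V(a)$. Call a continuous coordinate free if it lies in $(0,1)$.

Consider the gradients of $G$ with respect to the free coordinates of $\xi^*$, taken at all minimizing $\beta$. Their convex hull is compact. It contains zero, since otherwise a separating direction would be an ascent direction by Danskin's theorem [7]. By Carathéodory's theorem, zero is a convex combination of the gradients at $d+2$ minimizers $\beta_j$, with repetitions allowed. Let $\lambda_j$ be the weights.

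At the resulting point $\Phi=V(a)$, and the derivatives of $\Phi$ in the free coordinates of $\xi^*$ vanish. The derivatives in the free coordinates of $\alpha^*$ and of the $\beta_j$ vanish by minimality. The derivatives in $\lambda$ vanish because all the values $G(\xi^*,\alpha^*,\beta_j)$ are equal.

Fix all other coordinates. Replace $\max\{0,g\}^2$ by $g^2$ if $g>0$ at this point, and by $0$ otherwise. This changes neither the value nor the first derivatives at the point, which proves the first claim.

The real critical set of a specialization is defined by polynomials of degree at most $2D$. By Milnor's bound [17] it has at most $2D(4D-1)^{\nu-1}$ connected components. Any two points of a component are joined within it by a piecewise differentiable path, so the polynomial is constant on each component. □

**Theorem 3** (General polynomial programs) *Under Assumptions 1 and 3, a bilevel program with polynomial data, bounded variables, no strict inequalities and only binary linking variables can be constructed in time*

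$$L^{O(1)}\,2^{O(\sqrt{dn\log D})}.$$

*Each of its feasible points gives an $\varepsilon$-feasible point of* (1). *If* (1) *is feasible, the new program has an optimal solution, and each optimal solution gives an $\varepsilon$-optimal point of* (1).

*Proof* The program is (8), and it remains to define $\Omega$. The intended value of $b$ is described first, for feasible (1).

Take the numbers from Lemma 6, and put $a^0=a$ and $a^i=a+he_i$ for $i=1,\dots,d$. For each $a^i$, let $\Phi_i$ be a specialization given by Lemma 7. Choose a power $\kappa$ of $1/2$, of length $L^{O(1)}$, such that $\kappa M\le1$ and $|\kappa\Phi_i|\le1/2$ on the unit cube for all $i$. Let

$$C_i=\{\kappa\Phi_i(\omega):\ \omega\text{ in the unit cube},\ \nabla\Phi_i(\omega)=0\}.$$

Then $\kappa V(a^i)\in C_i$ and $|C_i|\le N=(4D)^\nu$. By (Q1), the distances between distinct elements of $C_i$ lie in $[2^{-T},1]$ with $T=2^{L^{O(1)}}$. Theorem 2 therefore isolates $\kappa V(a^i)$ on a fixed tree, with endpoints of length $L^{O(1)}$.

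Let $b$ contain fields for the following data:

- the vectors $\bar y^u$ and $\bar y^l$;
- the short numbers $\theta$, $\kappa$, $\kappa M$, $h$, $r$ and the components of $a$;
- the discrete choices of the $d+1$ specializations;
- the interval endpoints on $d+1$ copies of the tree.

The sizes of these fields depend only on $L$, $d$, $n$ and $D$. All short numbers are generated from $b$ as explained after Definition 4.

With $b$ as a parameter, membership $\zeta\in C_i$ is a polynomial system of size $L^{O(1)}$. Each term $g^2$ is multiplied by its selection bit. For each coordinate $\omega_j$, let the bit $\phi_j$ indicate that it is not fixed, and let the bit $\bar\omega_j$ be its value otherwise. The system is

$$
\zeta=\kappa\Phi_i(\omega),\qquad
\phi_j\,\partial_j(\kappa\Phi_i)(\omega)=0,\qquad
(1-\phi_j)(\omega_j-\bar\omega_j)=0,
$$

with $0\le\omega_j\le1$ and $|\zeta|\le1/2$. The large number $M$ enters only through $\kappa M$.

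For each $i=0,\dots,d$, place a copy of this system at every vertex of the $i$th tree and impose the difference constraints on the edges. Let $\zeta^i$ be the unknown at the root. Complete the description of $\Omega(b)$ by

$$
\kappa h\,x^c_i=\zeta^i-\zeta^0\quad(i=1,\dots,d),\qquad
\|x-x^c\|^2\le r^2,\qquad x,x^c\in[0,1]^d.
$$

This system is written down without knowing the intended value of $b$. Since $\log N=O(dn\log D)$, it is constructed within the stated time.

For the intended value of $b$, the trees are solvable and force $\zeta^i=\kappa V(a^i)$. Thus $x^c$ is given by (10), and $\Omega(b)$ is the ball of Lemma 6. Hence (8) has a feasible point with $f^u\le\theta\le f^*+\varepsilon$. Lemma 5 gives the remaining assertions. □

In particular, the construction is polynomial whenever $dn\log D=O(\log^2L)$. The numbers of integer variables and of constraints enter only the polynomial factor.

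The lower bounding procedure of [18] needs no Slater point when it is applied to (8) or to the program of Corollary 1. A lower-level solution found for one value of the binary linking variables remains optimal for all values of the other upper-level variables. With exact subproblem solutions, the procedure therefore terminates at the latest when a value of the linking variables is repeated.

### 5.2 Illustrative examples

*Example 5.1* The following program is of a well-known type [15,19]:

$$\inf_{x\in[0,1],\,y}\ x-y\qquad\text{s.t.}\quad y\in\arg\min\{y^m:\ y^m\ge x,\ y^m\in\{0,1\}\}.$$

Its feasible set is $\{(0,0)\}\cup\big((0,1]\times\{1\}\big)$, and the infimum $-1$ is not attained. As in Lemma 5, a program with binary linking variables, bounded variables, continuous functions and no strict inequalities has a compact feasible set. The strict inequality in Theorem 1 therefore cannot be avoided. The program of Corollary 1 adds the point $(0,1)$ and attains the value $-1$.

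*Example 5.2* This example adapts the chain of squares used in [4]. The upper level chooses $x\in[0,1]$ and minimizes $w_m$. The lower level minimizes $-w_m$ over $w\in[0,1]^m$ subject to

$$w_1\le(2x^2-1)^2,\qquad w_{i+1}^2\le w_i\quad(i=1,\dots,m-1).$$

Here $f^{l,*}(x)=-|2x^2-1|^{2^{2-m}}$, and $f^*=0$ is attained at $x=1/\sqrt2$.

For $\varepsilon=1/4$, every $\varepsilon$-optimal point has $-f^{l,*}(x)\le1/2$, and hence

$$|2x^2-1|\le2^{-2^{m-2}}.$$

A rational $x$ with denominator $q$ satisfies $|2x^2-1|\ge q^{-2}$, so $\log_2q\ge2^{m-3}$. A binary expansion of $x$ therefore needs at least $2^{m-3}$ digits. Theorem 3 uses $2^{O(\sqrt m)}$ binary variables, without exploiting the special form of the example.

## 6 Conclusions

For the structured lower-level programs of Assumption 2, integrality of the linking variables can be achieved exactly and in polynomial time, at the price of one strict inequality. This holds for arbitrary upper-level functions, and also when optimal points are irrational or do not exist. For arbitrary polynomial data, binary linking variables suffice for $\varepsilon$-optimal points without the Slater-type assumption of [18]. The cost is a factor $2^{O(\sqrt{dn\log D})}$, which is subexponential in the number of continuous variables when $d\log D=o(n)$.

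The main question left open is whether Theorem 3 holds with polynomial size. By Proposition 1, a better bound for difference systems over arbitrary finite sets cannot achieve this. It also remains open whether the theorem has an analogue with $\varepsilon=0$, and whether the best exponent of $\log N$ in Theorem 2 is $1/3$, $1/2$ or in between.
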